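# CUTTING PLANES FROM CONDITIONAL BOUNDS: A TIGHT FACTOR OF TWO FOR GENERALIZED SET COVERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane from conditional bounds has to be valid only for the solutions whose cost does not exceed a target. Cuts of this kind with 0/1 coefficients keep the structure of a covering problem, and for binary variables they suffice to prove optimality. We determine what they can prove for the generalized set covering problem, whose variables are bounded general integers. With a target just below half the incumbent value, finitely many such cuts, possibly exponentially many, always lead to a cover certified to be within a factor 2 of the optimum. The factor 2 is best possible, whatever the number of cuts, already for unit costs and variables in {0,1,2}. On instances with $n$ columns and exponentially many rows, this remains true when each cut may be any integer consequence of the target and $2^{\Omega(n)}$ of the current rows. For coefficients in $\{0,\dots,C\}$ and arbitrary positive costs, the worst-case factor lies between $1+1/(4C)$ and $1+1/C$.

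**Key Words:** cutting planes, conditional bounds, generalized set covering problem, worst-case ratio, small coefficients

## 1. Introduction

The subject of this paper is the generalized set covering problem

$$
\begin{array}{llll}
\text{(GSCP)} & \min & \sum_{j\in N} c_jx_j & \\
& \text{s. to} & x(N_i)\ge b_i & (i\in M) \qquad (1)\\
& & 0\le x_j\le h_j \text{ and integer} & (j\in N) \qquad (2)
\end{array}
$$

where $N_i\subseteq N$ and $x(W)$ stands for $\sum_{j\in W}x_j$. The costs are positive, and the $b_i$ and $h_j$ are positive integers. A solution of (1)-(2) is a *cover*. We assume that a cover exists, and write $z^*$ for the optimal value and $n$ for $|N|$.

Balas (1980) introduced cuts from conditional bounds for the set covering problem, where all $b_i$ and $h_j$ equal 1. These cuts may remove covers, provided that they keep every cover better than the incumbent. They are themselves covering constraints, and they give a finite exact algorithm [Balas (1980); Balas & Ho (1980)]. Hall & Hochbaum (1985) carried them over to binary problems with arbitrary demands.

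Pato & Paixão (1989) derived cuts $x(W)\ge d$ for the GSCP. Their first family need not remove any cover. Their second removes the current one, but under a hypothesis that their procedure could not meet on any of 34 test problems. They proposed looking for a less restrictive hypothesis. This raises the question of how far cuts of covering type can go on the GSCP, with the best possible rules for deriving them.

We answer that question. Let $\alpha(C)$ be the worst-case ratio between $z^*$ and the lower bound that can be proved by cuts from conditional bounds with coefficients in $\{0,\dots,C\}$. A formal definition is given below. We prove that

$$
\alpha(1)=2,\qquad\qquad 1+\frac1{4C}\;\le\;\alpha(C)\;\le\;1+\frac1C\quad(C\ge1).\qquad(3)
$$

So the ratio for cuts of covering type jumps from 1 to 2 when the variables are allowed the value 2, and it grows no further with larger bounds. Coefficients of order $1/\varepsilon$ are necessary and sufficient for a relative error $\varepsilon$, independently of the size of the problem.

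The lower bounds are the main part of the paper. They hold even if each cut is justified by its own branch-and-bound tree with $2^{\Omega(n)}$ leaves and arbitrary disjunctions. The obstacle therefore lies in the form of the inequalities that are kept.

Finite cutting plane algorithms for general integer variables are known, but they use coefficients that grow with the instance; see Conforti et al. (2018). For covering problems, Kolliopoulos & Young (2005) obtain a logarithmic ratio from knapsack cover inequalities, and Bienstock & Zuckerberg (2018) treat valid inequalities with small coefficients. The factor 2 in Bodur et al. (2018) compares two closures with each other, not with the optimum. These three works use inequalities valid for all covers. For binary variables, the size of the coefficients affects only the efficiency of a proof [de Rezende et al. (2020)], whereas here it limits what can be proved at all. We know of no earlier estimate of $\alpha(C)$.

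The rest of this section gives the definitions and an example. Section 2 proves the upper bounds in (3). Section 3 proves the lower bound for $C=1$, and section 4 the one for general $C$. Section 5 returns to the example, and section 6 contains some remarks.

Fix a *target* $z\ge0$. The *current rows* are the constraints (1) together with the cuts appended so far. Let

$$K=\{x\in\mathbb R^N:\ 0\le x\le h,\ cx\le z,\ x\text{ satisfies the current rows}\}.$$

An inequality $ax\ge d$, with $a$ and $d$ integer, is a *conditional cut* if no point of $K$ satisfies $ax\le d-1$. In other words, the linear programming bound exceeds $z$ under the condition $ax\le d-1$. These are the cuts of Chvátal (1973) applied to $K$, and they hold for every cover of cost at most $z$.

A cut has *order* $C$ if $a\in\{0,\dots,C\}^N$. Cuts of order 1 are of *covering type*. A finite sequence of cuts *refutes* $z$ if it makes $K$ empty, which proves that $z^*>z$. We define $\alpha(C)$ as the supremum of $z^*/z$ over all instances and all targets $z>0$ that conditional cuts of order $C$ cannot refute.

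The cuts of Pato & Paixão are conditional cuts of order 1 for every target below the incumbent value $z_u$. Indeed, in the notation of their Theorem 1, $x(W)\le d-1$ and the rows $i(k)$ imply all the additional constraints $x(Q_k)\ge\delta_{j(k)}$, and hence $cx\ge z_u$. The same argument, using also $x\le h$, applies to their Theorem 2.

As an example, consider

$$\min\ x_1+\dots+x_5\quad\text{s. to}\quad x_i+x_j\ge3\ \ (i<j),\quad 0\le x_j\le3\text{ and integer.}\qquad(4)$$

The linear bound is 7.5, and the cover $[\,1\ 2\ 2\ 2\ 2\,]$ costs 9. Take $z=8$. The condition $x_j\le1$ raises the linear bound to 9, so $x_j\ge2$ is a conditional cut. The five cuts of this form refute the target, and the cover is optimal.

## 2. Upper Bounds

We begin with cuts whose right-hand side is 1. Call $S\subseteq N$ a *support* if the vector equal to $h$ on $S$ and to 0 elsewhere satisfies the current rows. The following procedure adapts the scheme of Balas (1980), with minimal supports in the place of minimal covers.

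```
procedure SUPPORT ( input: GSCP, z )
    while N is a support do
        choose a minimal support S
        append the cuts x(N-S) + x_j ≥ 1   (j∈S)
        if K has a point x with x(N-S) = 0 then return ⌈x⌉ endif
        append the cut x(N-S) ≥ 1
    enddo
    return "z is refuted"
end SUPPORT
```

**Theorem 1.** Procedure SUPPORT appends only conditional cuts and stops within $2^n$ iterations. It either refutes $z$ or returns a cover of cost at most $2z$. If all $h_j=1$, a returned cover costs at most $z$.

**Proof.** All rows have nonnegative coefficients. Hence, if a set is not a support, no point of $K$ vanishes outside it. Applied to $S-\{j\}$, this shows that the first cuts of an iteration are conditional. Applied to $N$, it shows that $K$ is empty when the loop ends. The last cut of an iteration is conditional because the preceding test failed. After that cut, $S$ is never again a support, which bounds the number of iterations.

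If the test succeeds, then $x_j=0$ outside $S$ and $x_j\ge1$ on $S$. So $\lceil x\rceil$ is a cover and $\lceil x\rceil\le2x$. If all $h_j=1$, then $x$ is already integer. ◊

For cuts of order $C$, we look for a point of $K$ in which each coordinate is an integer or is at least $C$. For nonempty $K$ and $a\in\{0,\dots,C\}^N$, let

$$f(a)=\Big\lceil\min_{x\in K}ax\Big\rceil,\qquad\Psi(a)=f(a)+\tfrac12\sum_{j\in N}(C-a_j)^2 .$$

The *neighbours* of $a$ are the vectors $a\pm e_j$ that lie in $\{0,\dots,C\}^N$. Comparing an objective with its neighbours is the device behind the integrality criterion of Edmonds & Giles (1977). A quadratic potential was used in a related way, for peeling a grid, by Dillon & Varadarajan (2023).

```
procedure LEVELS ( input: GSCP, z, C )
    while K is not empty do
        * f and Ψ refer to K at the start of the iteration *
        a ← 0
        while a has a neighbour a' with Ψ(a') < Ψ(a) do a ← a' enddo
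        append the cuts a'x ≥ f(a') for a' = a and for each neighbour a'
        if K has a point x with ax = f(a) then return ⌈x⌉ endif
        append the cut ax ≥ f(a) + 1
    enddo
    return "z is refuted"
end LEVELS
```

**Theorem 2.** Procedure LEVELS appends only conditional cuts of order $C$ and stops within $(C+1)^n(1+nC^2/2)$ iterations. It either refutes $z$ or returns a cover of cost at most $(1+1/C)z$.

**Proof.** The cuts are conditional by the definition of $f$ and, for the last one, by the failure of the test. The vector $a$ selected in an iteration satisfies $0\le f(a)\le\Psi(a)\le\Psi(0)=nC^2/2$. The last cut prevents the pair $(a,f(a))$ from occurring again. This bounds the number of iterations.

Suppose that the test succeeds, and put $t_j=C-a_j$. If $t_j\ge1$, then $\Psi(a+e_j)\ge\Psi(a)$ gives $f(a+e_j)-f(a)\ge t_j-\frac12$. Since $f$ is integer valued,

$$x_j=(a+e_j)x-ax\ \ge\ f(a+e_j)-f(a)\ \ge\ t_j .$$

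The inequality $x_j\ge t_j$ also holds when $t_j=0$. If $t_j<C$, then $\Psi(a-e_j)\ge\Psi(a)$ gives $f(a)-f(a-e_j)\le t_j+\frac12$, and so

$$x_j=ax-(a-e_j)x\ \le\ f(a)-f(a-e_j)\ \le\ t_j .$$

Thus each $x_j$ is an integer or is at least $C$, and the cover $\lceil x\rceil$ is at most $(1+1/C)x$. ◊

For integer costs and an incumbent of value $z_u$, take as target the largest integer smaller than $Cz_u/(C+1)$. The procedures then find a better cover or prove that $z_u\le(1+1/C)z^*$. When the incumbent improves, the target does not increase, and all previous cuts may be kept. No hypothesis on the incumbent is needed.

The target is essential for these guarantees.

**Proposition 1.** For all integers $C\ge1$ and $\Lambda\ge4C$, there is a set covering problem with $z^*=2$ whose linear bound is at most $16C/\Lambda$ after adding every inequality of order $C$ that is valid for all covers.

**Proof.** For $t=1,\dots,4$, take $\Lambda^t$ columns of cost $\Lambda^{-t}$. Take a row $x(W)\ge1$ for every set $W$ of cost greater than 2. The covers are the sets of cost at least 2.

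Let $ax\ge d$ be valid and of order $C$, with $d>0$, and let $W=\{j:a_j>0\}$. Since $N-W$ is not a cover, $c(W)>2$. List $W$ by increasing cost, and let $U$ be the longest initial segment of cost at most 2. Let $\Lambda^{-t}$ be the cost of the next column. As $N-U$ is a cover, $d\le C|W-U|\le2C\Lambda^t$.

We have $c(U)>3/2$, and the columns of cost $\Lambda^{-t}$ contribute at most 1 to this. So $U$ has at least $\Lambda^{t+1}/2$ cheaper columns, and $d\le4C|W|/\Lambda$. Hence the vector with all entries $4C/\Lambda$, which costs $16C/\Lambda$, satisfies $ax\ge d$. ◊

## 3. Lower Bound for Cuts of Covering Type

The lower bounds will be proved for a much larger class of cuts. An inequality $ax\ge d$, with integer data, is a *$T$-row cut* if one can select at most $T$ current rows so that it holds for every *integer* $x$ satisfying those rows, $0\le x\le h$ and $cx\le z$. This is a semantic inference in the sense of Filmus, Hrubeš & Lauria (2016).

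By Helly's theorem, a conditional cut is an $(n+1)$-row cut. More generally, suppose that $ax\le d-1$ is excluded by a branch-and-bound tree with $\ell$ leaves, using any disjunctions of linear constraints that are valid for the integer points. Applying Helly's theorem at each leaf shows that $ax\ge d$ is an $\ell(n+1)$-row cut. This way of counting rows comes from Chvátal, Cook & Hartmann (1989) and Dadush & Tiwari (2020).

If $K$ is empty, then $0\ge1$ is an $(n+1)$-row cut. So, for $T\ge n+1$, a target cannot be refuted unless $0\ge1$ can be obtained as a $T$-row cut.

The *spread* of an inequality is $\max_ja_j-\min_ja_j$. Spread at most 1 allows both $x(W)\ge d$ and $x(W)\le d$, and in particular the tightening of bounds.

**Theorem 3.** For every $\varepsilon>0$ there is $\gamma>0$ with the following property. For infinitely many $n$, there are a GSCP with $n$ columns, unit costs and all $h_j=2$, and a target $z>0$ with $z^*\ge(2-\varepsilon)z$, such that no sequence of $2^{\gamma n}$-row cuts of spread at most 1 refutes $z$.

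A cut for a larger target is also a cut for $z$. Hence, on these instances, such cuts leave the linear bound at or below $z$, even when the incumbent is optimal.

In the construction, the columns are divided into $s$ blocks. Each block needs one unit, and the remaining rows force a second unit into almost every block. We shall see that an inequality with 0/1 coefficients can retain the effect of only one of those rows, so that their effects never accumulate.

It is enough to obtain the ratio $2-3\varepsilon$, for $0<\varepsilon<1/4$. We use the Gilbert-Varshamov bound [MacWilliams & Sloane (1977)] in the following form. There is $\delta>0$ such that, for all large $s$, some linear subspace of $\mathbb F_2^s$ has dimension at least $(1-\varepsilon/2)s$ and minimum distance at least $4\delta s$.

Let $\mathcal R$ be the family of subsets of $\{1,\dots,s\}$ whose incidence vectors are the nonzero vectors of this subspace. Put $q=\lceil48/(\varepsilon\delta)\rceil$ and $n=qs$. Divide $N$ into blocks $P_1,\dots,P_s$ of $q$ columns each, and write $P_R=\bigcup_{i\in R}P_i$.

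**Lemma 1.** For large $s$, there are sets $E_R\subseteq N-P_R$ $(R\in\mathcal R)$ such that:

(a) for each $R$, fewer than $\delta s/2$ of the blocks $P_i$ with $i\notin R$ are disjoint from $E_R$;

(b) for each $A\subseteq\{1,\dots,s\}$ with $|A|\ge\varepsilon s$ and each $Y\subseteq N$ with $|Y|\le2s$, some $R\in\mathcal R$ has $R\subseteq A$ and $E_R\cap Y=\emptyset$.

**Proof.** Put each column of $N-P_R$ in $E_R$ with probability $1-2^{-\varepsilon/8}$, all choices being independent. Summing over $R$ and over sets of blocks, (a) fails with probability at most $2^{2s}\,2^{-\varepsilon q\delta s/16}\le2^{-s}$.

Fix $A$ and $Y$. The vectors of the subspace that vanish outside $A$ form a subspace of dimension at least $\varepsilon s/2$. So $A$ contains at least $2^{\varepsilon s/2}-1$ members of $\mathcal R$. For each of them, independently, $E_R$ avoids $Y$ with probability at least $2^{-\varepsilon s/4}$. Hence (b) fails with probability at most $2^{s+n}\exp(1-2^{\varepsilon s/4})$, which tends to 0. ◊

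The rows of the instance are

$$x(P_i)\ge1\qquad(i=1,\dots,s),\qquad(5)$$

$$x(P_R\cup E_R)\ge|R|+1\qquad(R\in\mathcal R).\qquad(6)$$

Placing two units in every block gives a cover. Put $B=\lfloor\varepsilon s\rfloor$ and $z=s+B$.

Let $Z$ be the set of nonnegative integer vectors with $x(P_i)=2$ for exactly $B$ blocks, called *double*, and $x(P_i)=1$ for the others. The points of $Z$ cost $z$ and satisfy (2) and (5).

Say that block $i$ *serves* $R$ at $x$ if either $i\in R$ and the block is double, or $x$ has a positive entry in $P_i\cap E_R$. A point of $Z$ satisfies row $R$ of (6) exactly when some block serves $R$. Let $Z_R$ be the set of those points. It is not empty.

**Lemma 2.** There is $\gamma>0$ such that the following holds for large $s$. For each $W\subseteq N$ there is $R_0\in\mathcal R$ such that, for any $R_1,\dots,R_T\in\mathcal R$ with $T\le2^{\gamma n}$, some $x\in Z_{R_1}\cap\dots\cap Z_{R_T}$ satisfies

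$$x(W)\le\min\{y(W):y\in Z_{R_0}\}.\qquad(7)$$

**Proof.** Let $J=\{i:P_i\subseteq W\}$, and let $I$ be its complement. Take for $R_0$ a member of $\mathcal R$ that minimizes $|R_0\,\triangle\,J|$. By the minimum distance, every other member satisfies $|R\,\triangle\,J|\ge2\delta s$.

Call a point *best* if it minimizes $x(W)$ over $Z$. Call a set $D$ of $B$ blocks *admissible* if $D\subseteq I$ in the case $|I|\ge B$, and if $D\supseteq I$ in the case $|I|<B$. A point with set $D$ of double blocks has $x(W)\ge|J|+|D\cap J|$. It is therefore best exactly when $D$ is admissible and the blocks of $I$ place no unit in $W$.

Choose a best point at random as follows. Take $D$ uniformly among the admissible sets. In each block of $I$, place all the units on one column outside $W$, which $h_j=2$ permits. In each block of $J$, place all the units on a uniformly chosen column, independently of the other choices.

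Let $R\ne R_0$. We bound the probability that fewer than three blocks serve $R$. At least one of the following cases occurs.

- *Case $|R\cap I|\ge\delta s$.* If $|I|<B$, all the blocks of $R\cap I$ serve $R$. Otherwise $D$ consists of $B$ draws without replacement from $I$, and some $B-2$ of them must miss $R$. This has probability at most $s^2(1-\delta)^{B-2}$.
- *Case $|J-R|\ge\delta s$.* By Lemma 1(a), at least $\delta s/2$ blocks of $J-R$ meet $E_R$. Each serves $R$ independently, with probability at least $1/q$. The probability in question is at most $s^2(1-1/q)^{\delta s/2-2}$.

Both bounds are smaller than $2^{-\gamma n}$, for some $\gamma>0$ depending only on $\varepsilon$ and for large $s$. So there is a best point $x$ at which each of $R_1,\dots,R_T$ other than $R_0$ is served by at least three blocks. It remains to bring $x$ into $Z_{R_0}$ and obtain (7), changing at most two blocks.

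Suppose first that $Z_{R_0}$ contains no best point. Then no block of $R_0$ is double at $x$, and the right-hand side of (7) is at least $x(W)+1$. Move one unit from a double block to a block of $R_0$. This raises $x(W)$ by at most 1.

Suppose now that $Z_{R_0}$ contains a best point $y$, with set $D'$ of double blocks, and let block $i$ serve $R_0$ at $y$. Copy block $i$ from $y$ into $x$. If $i$ belongs to just one of $D$ and $D'$, copy also a block that belongs just to the other. The new set of double blocks has size $B$ and lies between $D\cap D'$ and $D\cup D'$, so it is admissible. Every block comes from a best point. Hence the new point is best, and it lies in $Z_{R_0}$. ◊

**Proof of Theorem 3.** Let $x$ be an optimal cover. It costs at most $2s$, so $Y=\{j:x_j>0\}$ has at most $2s$ elements. Let $A=\{i:x(P_i)=1\}$. If $|A|\ge\varepsilon s$, Lemma 1(b) gives a row (6) whose left-hand side equals $|R|$, which is impossible. Thus $z^*>(2-\varepsilon)s\ge(2-3\varepsilon)z$.

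Call an inequality *local* if it holds on $Z_R$ for some $R\in\mathcal R$. The rows (5) and (6) are local. Suppose that all current rows are local, and consider a $T$-row cut of spread at most 1, with $T\le2^{\gamma n}$. It holds on some intersection $Z_{R_1}\cap\dots\cap Z_{R_T}$. Since $x(N)$ is constant on $Z$, the cut is equivalent on $Z$ to an inequality $x(W)\ge d$. By Lemma 2 it holds on $Z_{R_0}$, so it is local too.

By induction, every cut in the sequence is local. The inequality $0\ge1$ is not local, so $z$ is never refuted. ◊

Theorems 1 and 3 give $\alpha(1)=2$.

## 4. Lower Bound for Larger Coefficients

Throughout this section $C\ge1$ is fixed and $H=4C$.

**Theorem 4.** For every $\varepsilon>0$ there is $\gamma>0$, depending on $C$ and $\varepsilon$, with the following property. For infinitely many $n$, there are a GSCP with $n$ columns, two distinct costs and all $h_j=4C$, and a target $z>0$ with
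$$z^*\ge\Big(1+\frac1{4C}-\varepsilon\Big)z,$$
such that no sequence of $2^{\gamma n}$-row cuts of spread at most $C$ refutes $z$.

The *main* variables will be divided into $H$ classes, with base values $0,\dots,H-1$. Additional *selector* variables record which division is in use. For any division that matters to a given cut, the coefficients of that cut turn out to be almost constant on at least half of the classes. Units can then be moved inside those classes without affecting the cut.

Let $0<\varepsilon<1/4$ and let $m$ be large. Put

$$u=Hm,\quad B=\lfloor\varepsilon m\rfloor,\quad L=\Big\lfloor\frac B{16C}\Big\rfloor,\quad r=\Big\lfloor\frac{\varepsilon L}{2H}\Big\rfloor,\quad k=\lceil\sqrt m\,\rceil .$$

The first four numbers are $\Theta(m)$, and $k\le L$. Let $V$ be a set of $u$ main columns, each of cost 1.

**Lemma 3.** There is $\delta>0$ such that, for large $m$, some family $\mathcal R$ of $r$-subsets of $V$ has these properties:

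(a) every $A\subseteq V$ with $|A|\ge(\frac12+2\varepsilon)u$ contains a member of $\mathcal R$;

(b) for every $F\subseteq V$ with $|F|\ge(\frac12-\varepsilon)u$, at most $k$ members $R$ have $|R\cap F|\le\delta r$.

**Proof.** Since $r\le\varepsilon u/2$, a uniformly chosen $r$-set lies in a given $A$ with probability at least $p=(\frac12+\frac32\varepsilon)^r$. It has at most $\delta r$ elements in a given $F$ with probability at most

$$p'=\binom r{\lfloor\delta r\rfloor}\big(\tfrac12+\varepsilon\big)^{(1-\delta)r}.$$

For small $\delta$ we have $p'\le2^{-\kappa r}p$, with a constant $\kappa>0$. Draw $\lceil u/p\rceil$ sets independently. Then (a) fails with probability at most $2^ue^{-u}$, and (b) with probability at most $2^u(2u\,2^{-\kappa r})^k$. Both bounds tend to 0. ◊

A *plan* is a map $\pi:V\to\{0,\dots,H-1\}$ that takes each value $m$ times. Its *classes* are the sets $\pi^{-1}(t)$.

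Assign to each plan a word $\sigma(\pi)\in\{1,\dots,q\}^L$, so that the words of distinct plans agree in fewer than $\varepsilon L/2$ places. A greedy choice does this with a constant $q$. Indeed, there are at most $H^u=2^{O(L)}$ plans, and each chosen word excludes at most $2^Lq^{L-\varepsilon L/2}$ words.

The selector columns are the pairs $(i,t)$ with $1\le i\le L$ and $1\le t\le q$, each of cost $u/(2L)$. Those with first entry $i$ form the block $P_i$. Thus $n=u+qL=\Theta(m)$. For a set $G$ of $\lceil\varepsilon L\rceil$ block indices and a word $\tau$ defined on $G$, let

$$E(G,\tau)=\{(i,t):i\in G,\ t\ne\tau_i\}.$$

The rows are the following, for all such $G$ and all plans $\pi$. Rows with right-hand side 0 are omitted.

$$x(P_i)\ge1\quad(i=1,\dots,L),\qquad x(V)\ge u(H-1)/2,\qquad(8)$$

$$x(E(G,\tau))\ge1\qquad(\tau\text{ not the restriction to }G\text{ of the word of any plan}),\qquad(9)$$

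$$x_v+x(E(G,\sigma(\pi)))\ge\pi(v)\qquad(v\in V),\qquad(10)$$

$$x(R)+x(E(G,\sigma(\pi)))\ge1+\sum_{v\in R}\pi(v)\qquad(R\in\mathcal R).\qquad(11)$$

The vector with all entries $H$ is a cover.

Let $\pi$ be a plan, and let $D\subseteq V$ have exactly $B$ elements in each class. Define the point $x(\pi,D)$ as follows. Its selector part is 1 on the columns $(i,\sigma(\pi)_i)$ and 0 on the others. Its main part is $\pi(v)+1$ for $v\in D$ and $\pi(v)$ otherwise. Let $Z$ be the set of these points. They all have the same coordinate sum and the same cost, which we take as the target:

$$z=\frac u2+\frac{u(H-1)}2+HB\ \le\ \frac u2\,(H+2\varepsilon).\qquad(12)$$

Rows (8) and (9) hold on $Z$. At a point whose plan is not $\pi$, we have $x(E(G,\sigma(\pi)))\ge\varepsilon L/2\ge Hr$, so the rows (10) and (11) of $\pi$ hold. At $x(\pi,D)$, the rows (10) of $\pi$ hold, and a row (11) of $\pi$ holds if $D$ meets $R$.

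A *list of length* $\ell$ is a collection $\mathcal L=(\mathcal L_\pi)$ that gives, for each plan, at most $\ell$ members of $\mathcal R$. Let $Z(\mathcal L)$ be the set of points $x(\pi,D)$ such that $D$ meets every member of $\mathcal L_\pi$. It is not empty when $\ell\le B$.

**Lemma 4.** There is $\gamma>0$ such that the following holds for large $m$. For each $a\in\{0,\dots,C\}^N$ there is a list $\mathcal S$ of length $k$ such that, for every list $\mathcal L$ of length $k2^{\gamma n}$ and every $y\in Z(\mathcal S)$, some $x\in Z(\mathcal L)$ satisfies $ax\le ay$.

**Proof.** Write $a_Vx=\sum_{v\in V}a_vx_v$, and let $\mu$ be its minimum over $Z$. Put $\Gamma=2CL$, so that $\Gamma\le B/8$. Call a plan $\pi$ *near* if some point $w=x(\pi,D)$ has $a_Vw\le\mu+\Gamma$. Call a class *flat* if $a$ takes a single value on all but at most $2\Gamma$ of its columns.

We first show that a near plan has at least $2C$ flat classes. With $w$ as above, take a maximal family of disjoint pairs $v,v'\in V$ such that $w_v<w_{v'}$ and $a_v<a_{v'}$. Exchanging the two entries of $w$ in such a pair lowers $a_Vw$ by at least 1. Every permutation of the main part of $w$ is the main part of a point of $Z$. So there are at most $\Gamma$ pairs.

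Discard the columns of these pairs. Order the other main columns by increasing $w_v$, breaking ties by decreasing $a_v$. By maximality, $a$ is nonincreasing in this order, so it drops at most $C$ times. The remaining columns of class $t$ lie in the interval where $w_v\in\{t,t+1\}$. Each drop is inside at most two of these $H$ intervals. Hence $a$ is constant on at least $H-2C=2C$ of them, and the corresponding classes are flat.

For a near plan $\pi$, let $F_\pi$ consist of the columns that lie in a flat class and carry the prevailing coefficient of that class. Then

$$|F_\pi|\ge2C(m-2\Gamma)\ge(\tfrac12-\varepsilon)u .$$

Let $\mathcal S_\pi$ consist of the members $R$ with $|R\cap F_\pi|\le\delta r$. For the other plans let $\mathcal S_\pi$ be empty. By Lemma 3(b), $\mathcal S$ is a list of length $k$.

Now let $y=x(\pi,D)\in Z(\mathcal S)$. Suppose that $\pi$ is not near, so that $ay>\mu+\Gamma$. Take a point $x(\pi',D')$ that attains $\mu$. At most $k$ exchanges inside classes make $D'$ meet every member of $\mathcal S_{\pi'}$, and each raises $a_Vx$ by at most $C$. The selector part contributes at most $CL$. We obtain a point of $Z(\mathcal S)$ with a near plan and value at most $\mu+Ck+CL\le\mu+\Gamma$. Replacing $y$ by this point, we may assume that $\pi$ is near.

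For each member of $\mathcal S_\pi$, mark one element of $D$ in it. In each flat class, $D\cap F_\pi$ has at least $B-2\Gamma-k\ge B/2$ unmarked elements. Replace them by a uniformly chosen set of equally many unmarked columns of $F_\pi$ in that class. The resulting point $x$ lies in $Z$ and has $ax=ay$.

The new set $D$ meets every member of $\mathcal R$ that contains a marked element. Any other member $R$ is outside $\mathcal S_\pi$, so it contains at least $\delta r/H$ columns of $F_\pi$ in one flat class. The new set misses $R$ with probability at most

$$(1-\delta r/u)^{B/2}=2^{-\Omega(m)} .$$

For small $\gamma$ and large $m$, this is less than $1/(k2^{\gamma n})$. So some choice meets every member of $\mathcal L_\pi$. ◊

**Proof of Theorem 4.** Let $x$ be a cover. If fewer than $\varepsilon L$ blocks have $x(P_i)=1$, the selector columns cost at least $(2-\varepsilon)u/2$. Then (8) gives $cx\ge\frac u2(H+1-\varepsilon)$.

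Otherwise, choose $G$ among those blocks, and let $\tau$ record the column used in each of them. Then $x(E(G,\tau))=0$. By (9), $\tau$ is the restriction of some $\sigma(\pi)$. By (10), $x_v\ge\pi(v)$ for all $v\in V$. By (11), the set $\{v:x_v=\pi(v)\}$ contains no member of $\mathcal R$. Lemma 3(a) now gives

$$cx\ \ge\ \frac u2+\frac{u(H-1)}2+\Big(\frac12-2\varepsilon\Big)u\ =\ \frac u2\,(H+1-4\varepsilon).$$

Together with (12), the two cases show that $z^*/z\ge(H+1-4\varepsilon)/(H+2\varepsilon)$. This tends to $1+1/(4C)$ as $\varepsilon$ tends to 0, so the stated ratio follows by running the construction with a smaller $\varepsilon$.

Call an inequality *local* if it holds on $Z(\mathcal S)$ for some list $\mathcal S$ of length $k$. The rows (8)-(11) are local. A $2^{\gamma n}$-row cut derived from local rows holds on $Z(\mathcal L)$, where $\mathcal L$ is the union of their lists. If its spread is at most $C$, it is equivalent on $Z$ to an inequality of order $C$, because $x(N)$ is constant on $Z$. By Lemma 4 it is local. So every cut in the sequence is local. Since $0\ge1$ is not, $z$ is never refuted. ◊

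Theorems 2 and 4 complete the proof of (3).

## 5. Example

We apply the two procedures to problem (4), with target $z=8$.

In SUPPORT, the minimal supports are at first the five sets $N-\{j\}$. With $x_j=0$, the other variables must equal 3, at a cost of 12. So five iterations produce the cuts $x_j\ge1$, after which $N$ is the only support. The point with all entries 1.5 still lies in $K$. Rounding it gives a cover of cost 10, within the guaranteed value of 16.

In LEVELS with $C=1$, the minimum of each $x_j$ over $K$ is $4/3$, so $f(e_j)=2$. We have $\Psi(0)=2.5$ and $\Psi(e_j)=4$, and the search stays at $a=0$. The cuts for its neighbours are $x_j\ge2$, and they refute the target in one iteration.

Thus right-hand sides greater than 1, which the first family of Pato & Paixão allows, can be useful on a particular instance. Theorem 3 shows that they do not improve the worst case.

## 6. Remarks

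Cuts of covering type from conditional bounds certify the optimum of a GSCP within a factor 2, and in general within no smaller factor. No change in the hypotheses for deriving them can improve this, as long as each cut depends on subexponentially many rows. The proofs of Theorems 1 and 2 use only the nonnegativity of the rows, so they apply to covering programs with any nonnegative matrix. Their iteration bounds are exponential, and we make no claim about the practical speed of the procedures.

The instances of sections 3 and 4 have exponentially many rows. For conditional cuts, the same ratios also occur in arbitrarily large sparse instances. Fix one instance and append conditional cuts of order $C$ until $K$ no longer changes. This takes finitely many steps and leaves $K$ nonempty, with $\min_Kax$ an integer for every $a$ of order $C$. Now take $g$ disjoint copies of the original instance, with target $gz$. The minimum of every such objective over the product $K^g$ is an integer, so by induction no conditional cut of order $C$ removes a point of $K^g$. These instances have $O(n)$ rows, whose sizes and demands do not depend on $g$.

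Two questions are left open. The first is the exact value of $\alpha(C)$ for $C\ge2$, since (3) determines $\alpha(C)-1$ only within a factor 4. The second is whether the error can decrease faster than $1/C$ when all costs are equal, since Theorem 4 uses two different costs.

## References

E. Balas (1980), "Cutting planes from conditional bounds: A new approach to set covering", *Mathematical Programming Study*, vol. 12, pp. 19-36.

E. Balas and A. Ho (1980), "Set covering algorithms using cutting planes, heuristics and subgradient optimization: A computational study", *Mathematical Programming Study*, vol. 12, pp. 37-60.

D. Bienstock and M. Zuckerberg (2018), "Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets", arXiv:1806.07435.

M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro and S. Pokutta (2018), "Aggregation-based cutting-planes for packing and covering integer programs", *Mathematical Programming*, vol. 171; arXiv:1606.08951.

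V. Chvátal (1973), "Edmonds polytopes and a hierarchy of combinatorial problems", *Discrete Mathematics*, vol. 4, pp. 305-337.

V. Chvátal, W. Cook and M. Hartmann (1989), "On cutting-plane proofs in combinatorial optimization", *Linear Algebra and its Applications*, vol. 114/115, pp. 455-499.

M. Conforti, M. De Santis, M. Di Summa and F. Rinaldi (2018), "Scanning integer points with lex-inequalities: A finite cutting plane algorithm for integer programming with linear objective", arXiv:1811.02345.

D. Dadush and S. Tiwari (2020), "On the complexity of branching proofs", arXiv:2006.04124.

S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals (2020), "Lifting with simple gadgets and applications to circuit and proof complexity", arXiv:2001.02144.

T. Dillon and N. Varadarajan (2023), "Explicit bounds for the layer number of the grid", arXiv preprint.

J. Edmonds and R. Giles (1977), "A min-max relation for submodular functions on graphs", *Annals of Discrete Mathematics*, vol. 1, pp. 185-204.

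Y. Filmus, P. Hrubeš and M. Lauria (2016), "Semantic versus syntactic cutting planes", in *Proceedings of STACS 2016*.

N. G. Hall and D. S. Hochbaum (1985), "The multicovering problem: The use of heuristics, cutting planes and subgradient optimization for a class of integer programs", Working Paper WPS 85-73, The Ohio State University.

S. G. Kolliopoulos and N. E. Young (2005), "Approximation algorithms for covering/packing integer programs", *Journal of Computer and System Sciences*, vol. 71, pp. 495-505.

F. J. MacWilliams and N. J. A. Sloane (1977), *The Theory of Error-Correcting Codes*, North-Holland.

M. V. Pato and J. M. P. Paixão (1989), "Cutting planes from conditional bounds for generalized set covering problems", *Investigação Operacional*, vol. 9, no. 1, pp. 13-21.
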